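# A Near-Minimax Chebyshev Estimator from $(2/\varepsilon)^{O(k)}$ Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider linear regression with norm-bounded noise and a parameter vector confined to $k$ possibly degenerate ellipsoids. The feasible set is assumed to be compact and to have a strictly feasible point. The relaxed Chebyshev center (RCC) of Eldar, Beck and Teboulle requires one semidefinite program, but its worst-case squared error can be four times the minimax value. For every $\varepsilon\in(0,1]$, we construct a feasible estimate whose worst-case squared error is at most $1+\varepsilon$ times the minimax value. It is found deterministically by solving $(2/\varepsilon)^{O(k)}$ modified RCC problems, whatever the dimension and the conditioning of the data. For rational data, supplied with a strictly feasible point and a norm bound, the running time is $(2/\varepsilon)^{O(k)}$ times a polynomial of fixed degree. Under the exponential time hypothesis, the exponent $O(k)$ cannot be replaced by $o(k)$. Under its gap version, this remains true for every sufficiently small fixed $\varepsilon$.

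**Index Terms**—Approximation scheme, bounded error estimation, Chebyshev center, parameterized complexity, semidefinite relaxation.

## I. INTRODUCTION

A basic task in signal processing is to recover a vector $x\in\mathbb R^m$ from observations $y=Ax+w$. In the bounded error approach [2], we know only a bound on the noise $w$ and a set containing $x$. Together with the data, these determine a set of feasible parameters. The estimate with the smallest worst-case Euclidean error is the Chebyshev center of this set, that is, the center of its smallest enclosing ball.

Eldar, Beck and Teboulle [1] studied the case in which the prior set is an intersection of $k$ ellipsoids. They replaced the inner maximization of the minimax problem by a semidefinite relaxation and called the resulting estimate the relaxed Chebyshev center (RCC). Their main theorem expresses the RCC through a convex program in $k+1$ multipliers, which can be written as a semidefinite program (SDP). They also proved that the RCC is feasible. Like every feasible point, it therefore has a worst-case squared error of at most four times the minimax value. This factor can be attained, as the example in Section VIII shows.

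More is known for special constraints. The relaxation is exact for $k=1$ over the complex field [3], and in certain real problems defined by orthogonal projectors [4]. For intersections of balls, Xia, Yang and Wang [5] proved NP-hardness and a data-dependent approximation bound. They also gave polynomial algorithms when the dimension, or the excess of the number of balls over the dimension, is fixed.

For general ellipsoids, the closest earlier work follows two lines. Tang, Lasserre and Yang [6] embedded the RCC in a hierarchy of moment relaxations that converges asymptotically, and whose matrices have size $\binom{m+\kappa}{\kappa}$ at order $\kappa$. Alternatively, the inner maximization can be solved by algebraic methods [7]–[9], in time polynomial in the input length and $\log(1/\varepsilon)$ for each fixed $k$. Polynomial solvability of the Chebyshev center of two ellipsoids was established in [10]. The algebraic methods are well suited to very high accuracy, but their running time contains a factor $m^{O(k)}$ even when $\varepsilon$ is a constant.

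In this paper, we remove $k$ from the exponent of the dimension. For a compact feasible set with a strictly feasible point, we obtain a feasible estimate within a factor $1+\varepsilon$ of minimax by solving $(2/\varepsilon)^{O(k)}$ SDPs. Each SDP is comparable in size to the RCC problem and has a similar dual in $k+1$ multipliers. The number of SDPs is bounded independently of $m$, of the conditioning of the ellipsoids, and of how thin their intersection is. At fixed accuracy, the method therefore remains polynomial when $k$ grows logarithmically with the input length. We also prove, under standard complexity hypotheses, that the exponent is optimal up to a constant factor.

The construction rests on a single change to the RCC: we cap the eigenvalues of the covariance matrix in the relaxation. The cap makes the relaxation almost exact. It also bounds the number of directions in which the problem behaves nonconvexly at an optimal solution. A small linear perturbation reduces this number to $O(k)$, and those directions can be searched on a grid. Such a search goes back to Vavasis [11] (see also [12]) for objectives with few nonconvex directions. Our objective has $m$ of them, so the main work lies in finding the few that matter.

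Section II reviews the Chebyshev center and the RCC. Section III introduces the capped problem and states the main theorem, which is proved in Sections IV–VI. Lower bounds are derived in Section VII, and Section VIII gives an example.

## II. THE CHEBYSHEV CENTER AND ITS RELAXATION

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a symmetric matrix $M$, the pseudoinverse is $M^\dagger$, the positive part is $M_+$, and $M\succeq0$ means that $M$ is positive semidefinite. All data are real. Complex problems are covered by separating real and imaginary parts.

Suppose that
$$y=Ax+w,\qquad \|w\|^2\le\rho, \tag{1}$$
and that $x$ satisfies $k\ge1$ convex quadratic inequalities $f_i(x)\le0$. With $f_0(x)=\|y-Ax\|^2-\rho$, the feasible set is
$$\mathcal Q=\{x\in\mathbb R^m:\ f_i(x)=x^TQ_ix+2g_i^Tx+d_i\le0,\ 0\le i\le k\}, \tag{2}$$
where $Q_i\succeq0$. We denote the number of constraints by $K=k+1$. As in [1], we assume throughout that $\mathcal Q$ is compact and that some point satisfies all the constraints strictly.

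The worst-case error of an estimate $z$ and the Chebyshev radius are
$$r(z)=\max_{x\in\mathcal Q}\|x-z\|,\qquad R=\min_z r(z). \tag{3}$$
The unique minimizer $x_{\rm C}$ is the Chebyshev center. We call $z$ *$\varepsilon$-optimal* if $r(z)^2\le(1+\varepsilon)R^2$.

For $0<\eta\le\infty$, define the convex set
$$\mathcal W_\eta=\{(x,\Sigma):\ 0\preceq\Sigma\preceq\eta I,\ \ f_i(x)+\operatorname{Tr}(Q_i\Sigma)\le0,\ 0\le i\le k\}. \tag{4}$$
If $(x,\Sigma)\in\mathcal W_\eta$, then $x\in\mathcal Q$. Under the substitution $\Sigma=\Delta-xx^T$, the RCC problem [1, Eq. (15)] becomes the maximization of $\operatorname{Tr}\Sigma$ over $\mathcal W_\infty$.

Put $Q(\alpha)=\sum_i\alpha_iQ_i$ and $g(\alpha)=\sum_i\alpha_ig_i$. For invertible $A^TA$, Theorem III.1 of [1] gives
$$\hat x_{\rm RCC}=-Q(\alpha)^{-1}g(\alpha), \tag{5}$$
where $\alpha\ge0$ minimizes $g(\alpha)^TQ(\alpha)^{-1}g(\alpha)-\sum_i\alpha_id_i$ subject to $Q(\alpha)\succeq I$.

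## III. THE CAPPED CHEBYSHEV CENTER

We modify the RCC problem by choosing a finite *cap* $\eta$ and adding a linear term, determined by a *tilt* $b\in\mathbb R^m$:
$$\max_{(x,\Sigma)\in\mathcal W_\eta}\ \{2b^Tx+\operatorname{Tr}\Sigma\}. \tag{6}$$
This is an SDP with a compact feasible set. We call the $x$-part of a solution a *capped center*. It has a representation similar to (5), with the constraint $Q(\alpha)\succeq I$ replaced by a penalty.

**Proposition III.1:** Every solution of (6) satisfies
$$Q(\alpha)x=b-g(\alpha), \tag{7}$$
where $\alpha$ is any solution of the convex problem
$$\min_{\alpha\ge0}\Big\{(b-g(\alpha))^TQ(\alpha)^\dagger(b-g(\alpha))-\sum_i\alpha_id_i+\eta\operatorname{Tr}\,(I-Q(\alpha))_+\Big\}. \tag{8}$$
The first term is taken to be $+\infty$ when $b-g(\alpha)$ is outside the range of $Q(\alpha)$. The minimum is attained and equals the value of (6).

*Proof:* The Lagrangian of (6) is
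$$-x^TQ(\alpha)x+2(b-g(\alpha))^Tx-\sum_i\alpha_id_i+\operatorname{Tr}\big((I-Q(\alpha))\Sigma\big). \tag{9}$$
Its supremum over $x\in\mathbb R^m$ and $0\preceq\Sigma\preceq\eta I$ is the objective in (8). A strictly feasible point of $\mathcal Q$, together with $\Sigma=0$, satisfies Slater's condition. Hence there is no duality gap, the dual optimum is attained, and every primal solution maximizes (9) at every optimal $\alpha$ [13, Ch. 5]. Stationarity in $x$ gives (7). ∎

Our main result is that an average of suitably chosen capped centers is almost minimax. In statements about running time, a *rational instance* consists of rational $Q_i,g_i,d_i$, a rational strictly feasible point, and a rational upper bound on $\max_{x\in\mathcal Q}\|x\|$. Its total bit length is denoted by $L$.

**Theorem III.1:** Let $\mathcal Q$ be compact with a strictly feasible point, and let $0<\varepsilon\le1$. There is a deterministic algorithm that returns $\hat x\in\mathcal Q$ and a number $v$ such that
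$$v\le R^2\le r(\hat x)^2\le(1+\varepsilon)v,\qquad \|\hat x-x_{\rm C}\|^2\le\varepsilon R^2. \tag{10}$$

1. In exact arithmetic, $\hat x$ is a convex combination of $O(\varepsilon^{-2})$ capped centers. The algorithm computes one approximate analytic center and solves at most $(2/\varepsilon)^{O(k)}$ problems of the form (6) and symmetric $m\times m$ eigenvalue problems.
2. For a rational instance, rational $\hat x\in\mathcal Q$ and $v$ satisfying (10) can be computed in $(2/\varepsilon)^{O(k)}L^{O(1)}$ bit operations.

All implied constants are absolute.

The proof has three steps. Section IV shows that a small cap makes the relaxation of $r(z)^2$ accurate. Section V shows how to evaluate this relaxation using a short list of tilts. Section VI averages the resulting capped centers.

## IV. ACCURACY OF THE CAPPED RELAXATION

### A. Choice of Coordinates

Translating or rescaling $x$, or multiplying each $f_i$ by a positive number, preserves the form of (6) and of (10). We use this freedom to place the origin at an approximate analytic center. The following lemma is a variant of the Dikin ellipsoid estimates in [14], [15].

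**Lemma IV.1:** Let $x_0\in\mathcal Q$ be a point at which $\prod_i(-f_i)$ is at least half its maximum over $\mathcal Q$. After translating $x_0$ to the origin and rescaling, we have $R\ge1/(32K)$ and
$$f_i(0)=-1\ \text{ for all } i,\qquad \sum_ix^TQ_ix\le6K\ \text{ and }\ \|x\|\le1\ \text{ for all }x\in\mathcal Q. \tag{11}$$

*Proof:* Translate, and divide each $f_i$ by $-f_i(0)$. For $x\in\mathcal Q$, let $s_i=1-2g_i^Tx$, so that $s_i\ge x^TQ_ix\ge0$. For $0\le t\le1$,
$$-f_i(tx)=1-t+ts_i-t^2x^TQ_ix\ge(1-t)(1+ts_i).$$
The product of the left sides is at most $2$. With $t=1/(2K)$ we have $(1-t)^K\ge1/2$, and hence $1+t\sum_is_i\le4$. Therefore
$$\sum_ix^TQ_ix\le\sum_is_i\le6K,\qquad \sum_i|2g_i^Tx|\le7K.$$

Let $H=\sum_i(Q_i+4g_ig_i^T)$. These bounds give $x^THx\le64K^2$ on $\mathcal Q$. Conversely, $x^THx\le1/4$ implies $f_i(x)\le\frac14+\frac12-1<0$ for all $i$. Since $\mathcal Q$ is compact, the smallest eigenvalue $\lambda$ of $H$ is positive. Moreover, $R\ge1/(2\sqrt\lambda)$ and $\|x\|\le8K/\sqrt\lambda$ on $\mathcal Q$. It remains to divide $x$ by any number in $[8K/\sqrt\lambda,\,16K/\sqrt\lambda]$. ∎

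We assume (11) from here through Section VI.

### B. The Relaxation Gap

The relaxed squared error of an estimate $z$ is
$$F_z(x,\Sigma)=\|x-z\|^2+\operatorname{Tr}\Sigma .$$

**Proposition IV.1:** For every $z$ and every finite $\eta>0$,
$$r(z)^2\le\max_{\mathcal W_\eta}F_z\le r(z)^2+K\eta. \tag{12}$$

The proof uses a random walk that moves orthogonally to the constraint gradients, an idea familiar from discrepancy theory [16]. The walk is needed only in the analysis.

*Proof:* The first inequality follows by taking $\Sigma=0$. For the second, fix $(x,\Sigma)\in\mathcal W_\eta$ and an integer $T\ge1$. Define
$$X_0=x,\qquad X_{t+1}=X_t+D_t,\qquad D_t=T^{-1/2}\Sigma^{1/2}\Pi_t\xi_t .$$
Here the $\xi_t$ are independent and uniform on $\{-1,1\}^m$, and $\Pi_t$ projects onto the orthogonal complement of the $K$ vectors $\Sigma^{1/2}\nabla f_i(X_t)$.

Conditionally on the past, $D_t$ has mean zero and covariance $\Sigma^{1/2}\Pi_t\Sigma^{1/2}/T\preceq\Sigma/T$. Since $I-\Pi_t$ has rank at most $K$, the trace of this covariance is at least $(\operatorname{Tr}\Sigma-K\eta)/T$. Thus
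$$\mathbb E\|X_T-z\|^2\ge F_z(x,\Sigma)-K\eta. \tag{13}$$

By construction $\nabla f_i(X_t)^TD_t=0$, so
$$f_i(X_T)=f_i(x)+\sum_{t<T}D_t^TQ_iD_t .$$
The conditional means of the summands add up to at most $\operatorname{Tr}(Q_i\Sigma)\le-f_i(x)$. Each summand lies between $0$ and $\|Q_i\|\eta m/T$. Hence $f_i(X_T)$ is bounded above by a sum of martingale differences whose second moment is at most $(\|Q_i\|\eta m)^2/T$. The violation
$$\omega=\max\{0,f_0(X_T),\dots,f_k(X_T)\}$$
therefore satisfies $\mathbb E\omega^2\to0$ as $T\to\infty$.

Convexity and $f_i(0)=-1$ imply that $X_T/(1+\omega)\in\mathcal Q$. This point has norm at most one, so its distance from $X_T$ is at most $\omega$. Consequently $\|X_T-z\|\le r(z)+\omega$. Letting $T\to\infty$ in (13) completes the proof. ∎

## V. SELECTION OF THE TILTS

The maximization in (12) is still nonconvex. We now reduce it to a list of problems (6). Set
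$$\delta=\frac1{\lceil1000/\varepsilon\rceil},\qquad \eta=\frac\delta K,\qquad \theta=\delta^4,\qquad \tau=\frac{\delta\theta^2}{12}, \tag{14}$$
and write $\mathcal W=\mathcal W_\eta$. By (12) with $z=0$, we have $\operatorname{Tr}\Sigma\le2$ on $\mathcal W$.

Let $\Gamma$ be the set of vectors $\beta\in\mathbb R^K$ whose entries are nonnegative integer multiples of $\tau/(6K)$ and sum to at most $9$. Then
$$|\Gamma|=\binom{648K\delta^{-9}+K}{K}\le(649e\,\delta^{-9})^K\le\delta^{-11K}. \tag{15}$$

### A. Locating a Maximizer

Consider the problem
$$\max_{(x,\Sigma)\in\mathcal W}\{x^TCx+2a^Tx+\operatorname{Tr}\Sigma\}, \tag{16}$$
where $C$ is symmetric, $\|C\|\le1$ and $\|a\|\le2$. For each $\beta\in\Gamma$, fix a symmetric matrix $N_\beta$, independent of $a$, such that
$$\|N_\beta-(Q(\beta)-C)\|\le\tau. \tag{17}$$
In exact arithmetic we may take $N_\beta=Q(\beta)-C$. The tolerance is used in Section VI-B.

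Let $\mathcal Y_\beta$ be the span of the eigenvectors of $N_\beta$ with eigenvalues in $(-\theta,\theta)$, and let $P_\beta$ be the orthogonal projector onto it. Let $N_\beta^\sharp$ vanish on $\mathcal Y_\beta$ and invert $N_\beta$ on $\mathcal Y_\beta^\perp$. Define
$$\mathcal U_\beta=\mathcal Y_\beta+N_\beta^\sharp\operatorname{span}\{a,g_0,\dots,g_k\},$$
so that $\dim\mathcal U_\beta\le\dim\mathcal Y_\beta+K+1$.

**Lemma V.1:** For every solution $(x,\Sigma)$ of (16), there is a $\beta\in\Gamma$ with the following properties.

1. The matrix $Q(\beta)$ has at most $2K/\delta$ eigenvalues smaller than $1$.
2. We have $N_\beta x=a+g+e$, where $g\in\operatorname{span}\{g_0,\dots,g_k\}$ and $\|P_\beta e\|\le\theta$.
3. The distance from $x$ to $\mathcal U_\beta$ is at most $\sqrt\delta$.

*Proof:* Since $\mathcal W$ is convex, first-order optimality shows that $(x,\Sigma)$ solves (6) with $b=Cx+a$. Let $\alpha$ solve the corresponding dual (8). The maximum of (9) is $2b^Tx+\operatorname{Tr}\Sigma\le8$, and its value at $(0,0)$ is $\sum_i\alpha_i$. Hence $\sum_i\alpha_i\le8$. Rounding each $\alpha_i$ up to a multiple of $\tau/(6K)$ gives a vector $\beta\in\Gamma$.

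The matrix $\Sigma$ maximizes the last term of (9) over $0\preceq\Sigma\preceq\eta I$. This forces $u^T\Sigma u=\eta$ for every unit eigenvector $u$ of $Q(\alpha)$ with eigenvalue smaller than $1$. There are therefore at most $\operatorname{Tr}\Sigma/\eta\le2K/\delta$ such eigenvalues. Since $Q(\beta)\succeq Q(\alpha)$, property 1 follows.

Let $E=Q(\beta)-Q(\alpha)$. By (7),
$$N_\beta x=a-g(\alpha)+e,\qquad e=Ex+(N_\beta-Q(\beta)+C)x.$$
We have $0\preceq E\preceq Q(\beta)$, and (11) gives $x^TEx\le\tau$. The matrix $G=N_\beta+2I$ satisfies $G\succeq Q(\beta)+I/2$. Thus $E^{1/2}G^{-1}E^{1/2}\preceq I$, and
$$\|G^{-1/2}e\|\le(x^TEx)^{1/2}+\sqrt2\,\tau\le2\sqrt\tau .$$
In an orthonormal eigenbasis of $N_\beta$, with eigenvalues $\lambda_j$, this reads $\sum_je_j^2/(\lambda_j+2)\le4\tau$. If $|\lambda_j|<\theta$, then $\lambda_j+2\le3$. Otherwise, $(\lambda_j+2)/\lambda_j^2\le3/\theta^2$. Therefore
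$$\|P_\beta e\|^2\le12\tau\le\theta^2,\qquad \|N_\beta^\sharp e\|^2\le12\tau/\theta^2=\delta .$$
The first bound proves property 2. The second proves property 3, because
$$x=P_\beta x+N_\beta^\sharp(a-g(\alpha))+N_\beta^\sharp e. \qquad ∎$$

### B. Excluding Large Eigenspaces

Lemma V.1 will first place a maximizer near a subspace of dimension $O(K/\delta)$. Searching such a subspace would take time exponential in $1/\delta$. However, property 2 imposes many approximate linear equations on $a$ when $\mathcal Y_\beta$ is large. The next lemma provides a small perturbation of $a$ that violates all these systems at once. Its proof uses the method of pessimistic estimators [17].

**Lemma V.2:** Let $Z_1,\dots,Z_J$ be $16K\times p$ matrices, where $p\le3K/\delta$ and $J\le\delta^{-11K}$. Suppose that
$$(\delta/32)I\preceq Z_jZ_j^T\preceq I\quad\text{for all }j.$$
Then a vector $u$ with $\|u\|\le\delta$ and $\|Z_ju\|>2\theta$ for all $j$ can be found deterministically in $\delta^{-O(K)}$ arithmetic operations.

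*Proof:* Let $h_1,\dots,h_T$ be a list containing each coordinate vector of $\mathbb R^p$, multiplied by $\theta/(3K)$, exactly $K\delta^{-5}$ times. Then
$$\sum_th_th_t^T=\frac{\delta^3}{9K}I,\qquad \sum_t\|h_t\|^2\le\frac{\delta^2}3 .$$
Put $M_j=(\sqrt K/\theta)Z_j$. For $0\le t\le T$, define
$$G_{j,t}=\Big(I+2\sum_{s>t}M_jh_sh_s^TM_j^T\Big)^{-1},\qquad \psi_{j,t}(u)=(\det G_{j,t})^{1/4}\exp\big(-\tfrac12u^TM_j^TG_{j,t}M_ju\big).$$

Fix $j$ and $t\ge1$, and write
$$\bar u=M_ju,\qquad \bar h=M_jh_t,\qquad \sigma=\bar h^TG_{j,t}\bar h,\qquad \chi=\bar h^TG_{j,t}\bar u.$$
We have $\sigma\le\|\bar h\|^2\le1/9$. The rank-one update formulas give
$$\det G_{j,t-1}=\frac{\det G_{j,t}}{1+2\sigma}\ge e^{-2\sigma}\det G_{j,t},$$
$$\bar u^TG_{j,t-1}\bar u=\bar u^TG_{j,t}\bar u-\frac{2\chi^2}{1+2\sigma}\le\bar u^TG_{j,t}\bar u-\chi^2 .$$
Using $\cosh\chi\le e^{\chi^2/2}$, we obtain
$$\tfrac12\big[\psi_{j,t}(u+h_t)+\psi_{j,t}(u-h_t)\big]=\psi_{j,t}(u)\,e^{-\sigma/2}\cosh\chi\le\psi_{j,t-1}(u).$$
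It follows that the average of $\Psi_t(u\pm h_t)$ is at most $\Psi_{t-1}(u)$, where
$$\Psi_t(u)=\delta^{-K}\sum_j\psi_{j,t}(u)+\frac3{\delta^2}\Big(\|u\|^2+\sum_{s>t}\|h_s\|^2\Big).$$

Now $G_{j,0}^{-1}\succeq I/(144\delta^4)\succeq\delta^{-3}I$. Hence $\psi_{j,0}(0)\le\delta^{12K}$ and $\Psi_0(0)\le2$.

Start from $u=0$. At step $t$, evaluate $\Psi_t(u\pm h_t)$ to within $1/(2T)$ and move to the point with the smaller computed value. The final vector satisfies $\Psi_T(u)\le3$. Thus $\|u\|\le\delta$, and
$$\exp\Big(-\frac{K\|Z_ju\|^2}{2\theta^2}\Big)\le3\delta^K<e^{-2K},$$
which means that $\|Z_ju\|>2\theta$. The operation count follows from $T\le3K^2\delta^{-6}$ and the bound on $J$. ∎

### C. The List of Tilts

By a *scaled basis* we mean an orthogonal basis whose vectors have lengths in $[1/2,1]$. A rational subspace has a rational scaled basis, which is computable in polynomial time by Gram–Schmidt orthogonalization.

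**Proposition V.1:** Given $z\in\mathcal Q$, one can construct a list of at most $\delta^{-O(K)}$ tilts with the following property. For some tilt in the list, every feasible point of (6) whose objective is within $\delta$ of optimal satisfies
$$F_z(x,\Sigma)\ge r(z)^2-11\delta. \tag{18}$$

*Proof:* We apply Lemma V.1 twice and then discretize. The two instances of (16) below are never solved by the algorithm, which only enumerates the associated subspaces.

*Step 1: Reduction to dimension $3K/\delta$.* Let $(x_1,\Sigma_1)$ maximize
$$\Phi_1=F_z-\delta\|x\|^2$$
over $\mathcal W$. The maximum is at least $r(z)^2-\delta$. Up to a constant, this is (16) with $C=(1-\delta)I$ and $a=-z$.

Take the $\beta$ supplied by Lemma V.1. By (17), the number of eigenvalues of $N_\beta$ below $\theta$ is at most the number of eigenvalues of $Q(\beta)$ below $1-\delta+\theta+\tau<1$. Hence $\dim\mathcal Y_\beta\le2K/\delta$ and $\dim\mathcal U_\beta\le3K/\delta$.

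The algorithm performs Steps 2 and 3 for every subspace $\mathcal U_\beta$ of dimension at most $3K/\delta$. Denote the current subspace by $\mathcal U$ and its orthogonal projector by $P$. For at least one choice,
$$\|x_1-Px_1\|^2\le\delta. \tag{19}$$

*Step 2: Reduction to dimension $19K$.* Form new matrices $N_\beta$ and subspaces $\mathcal Y_\beta$, this time with $C=P-\delta I$. Since $N_\beta\succeq(\delta-\tau)I-P$, every $\xi\in\mathcal Y_\beta$ satisfies
$$\|P\xi\|^2\ge(\delta-\tau-\theta)\|\xi\|^2\ge(\delta/2)\|\xi\|^2. \tag{20}$$

Call $\beta$ *wide* if $\dim\mathcal Y_\beta\ge18K$. For each wide $\beta$, choose a $16K$-dimensional subspace of $\mathcal Y_\beta$ orthogonal to $z,g_0,\dots,g_k$, and let the columns of $V_\beta$ be a scaled basis of it. Let the columns of $S$ be a scaled basis of $\mathcal U$, and put $Z_\beta=V_\beta^TS$. From $SS^T\succeq P/4$ and (20),
$$I\succeq Z_\beta Z_\beta^T\succeq\tfrac14V_\beta^TPV_\beta\succeq(\delta/32)I .$$
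By (15) and Lemma V.2, we can compute a vector $c=Su$ such that
$$\|c\|\le\delta,\qquad \|V_\beta^Tc\|>2\theta\quad\text{for every wide }\beta. \tag{21}$$
If no $\beta$ is wide, take $c=0$.

Let $(x_2,\Sigma_2)$ maximize
$$\Phi_2=\Phi_1-\|x-Px\|^2+2c^Tx$$
over $\mathcal W$. Up to a constant, this is (16) with the present $C$ and with $a=c-z$. When (19) holds,
$$F_z(x_2,\Sigma_2)\ge\Phi_2(x_2,\Sigma_2)-2\delta\ge\Phi_2(x_1,\Sigma_1)-2\delta\ge r(z)^2-6\delta. \tag{22}$$

The vector $\beta$ that Lemma V.1 supplies for $(x_2,\Sigma_2)$ cannot be wide. If it were, property 2 would give
$$\|V_\beta^Tc\|=\|V_\beta^T(N_\beta x_2-e)\|\le\|P_\beta N_\beta x_2\|+\|P_\beta e\|\le2\theta,$$
contrary to (21). Thus $x_2$ lies within $\sqrt\delta$ of one of the new subspaces $\mathcal U_\beta$ of dimension at most $19K$.

*Step 3: Discretization.* For each new subspace of dimension at most $19K$, choose a scaled basis $s_1,s_2,\dots$. Let $\kappa=1/\lceil\sqrt{19K/\delta}\,\rceil$, and list the points
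$$\tilde x=\kappa\sum_ln_ls_l,\qquad n_l\in\mathbb Z,\qquad \sum_l|n_l|\le152K/\sqrt\delta .$$
There are at most $(2e(8/\sqrt\delta+1))^{19K}$ of them.

Every point in the unit ball of the subspace lies within $\sqrt\delta/2$ of a listed point. Indeed, rounding its coordinates moves it by at most $\kappa\sqrt{19K}/2\le\sqrt\delta/2$. The rounded point has norm at most $2$, so its coefficients satisfy $\sum_l|n_l|\le4\sqrt{19K}/\kappa\le152K/\sqrt\delta$.

For each listed point, round the entries of $\tilde x-z$ to multiples of $\delta/m$ and add the result to the list of tilts. There are at most $|\Gamma|^2$ subspaces in all, so the list has at most $\delta^{-O(K)}$ members. For a choice of $\mathcal U$ satisfying (19), one of the tilts obeys $\|x_2-z-b\|\le2\sqrt\delta$.

Finally, we have the identity
$$F_z(x,\Sigma)=\big(2b^Tx+\operatorname{Tr}\Sigma\big)+\|x-z-b\|^2-2b^Tz-\|b\|^2 .$$
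If $(x,\Sigma)$ is within $\delta$ of optimal in (6) for this tilt, it follows that
$$F_z(x,\Sigma)\ge F_z(x_2,\Sigma_2)-4\delta-\delta .$$
Together with (22), this proves (18). ∎

## VI. COMPUTING THE ESTIMATE

### A. Averaging the Capped Centers

We combine capped centers by a Frank–Wolfe iteration of the kind used for enclosing balls of finite sets [18], [19].

*Proof of Theorem III.1, part 1:* Call a pair $(z,v)$ *valid* if $z\in\mathcal Q$ and
$$\|z-\zeta\|^2+v\le r(\zeta)^2\quad\text{for all }\zeta\in\mathbb R^m. \tag{23}$$
Taking $\zeta=x_{\rm C}$ shows that a valid pair satisfies
$$\|z-x_{\rm C}\|^2+v\le R^2\le1. \tag{24}$$
By Proposition IV.1, the pair $(x,\operatorname{Tr}\Sigma-\delta)$ is valid whenever $(x,\Sigma)\in\mathcal W$.

Start with the valid pair $(z,0)$, where $z$ is a capped center for $b=0$. Given $(z,v)$, solve (6) for every tilt of Proposition V.1, and keep the solution $(x,\Sigma)$ with the largest value of $F_z$. If $F_z(x,\Sigma)\le v+2\delta$, stop. In that case (18) gives
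$$r(z)^2\le v+13\delta. \tag{25}$$
Otherwise, put $t=\delta/8$ and replace $(z,v)$ by
$$z'=(1-t)z+tx,\qquad v'=(1-t)v+t(\operatorname{Tr}\Sigma-\delta)+t(1-t)\|x-z\|^2 .$$
Inequality (23) for $(z',v')$ is a convex combination of the inequalities for $(z,v)$ and $(x,\operatorname{Tr}\Sigma-\delta)$. The new pair is therefore valid. Moreover,
$$v'-v=t\big(F_z(x,\Sigma)-\delta-v\big)-t^2\|x-z\|^2\ge t\delta-4t^2=\delta^2/16 .$$
By (24), the iteration stops after at most $16/\delta^2$ updates.

If $v\ge1/32$ at termination, return $\hat x=z$ and $v$. Then (25) gives $r(\hat x)^2\le(1+416\delta)v\le(1+\varepsilon)v$. The other inequalities in (10) follow from (24).

If $v<1/32$, then $R^2\le1/32+13\delta<1/16$. Since $0\in\mathcal Q$, every feasible point has norm at most $2R<1/2$. We may therefore dilate $\mathcal Q$ by a factor of two, which preserves (11), and restart. Initially $R\ge1/(32K)$, and always $R\le1$, so there are at most $\log_2(32K)$ restarts.

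The total number of problems (6) and eigendecompositions is at most $\delta^{-O(K)}=(2/\varepsilon)^{O(k)}$. The output is a convex combination of at most $16/\delta^2+1$ capped centers. Returning to the original coordinates completes the proof. ∎

### B. Finite Precision

We use the following consequence of the ellipsoid method [20, Sec. 4.3]. Suppose that a convex body has a polynomial-time membership test, and that rational inner and outer balls are given. Then a rational linear function can be maximized over the body, to a prescribed additive accuracy, in time polynomial in the encoding lengths of the balls, the function and the accuracy. The returned point can be made exactly feasible by moving it slightly toward the center of the inner ball.

*Proof of Theorem III.1, part 2:* To find $x_0$ in Lemma IV.1, maximize $t$ to relative accuracy $1/(2K)$ over
$$\Big\{(x,t):\ x\in\mathcal Q,\ t\ge0,\ t^K\le\prod_i(-f_i(x))\Big\}.$$
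This set is convex because the geometric mean is concave and nondecreasing. The supplied strictly feasible point and norm bound give inner and outer balls, and a positive lower bound on the optimum, all of polynomial bit length. The scale in Lemma IV.1 can be taken to be a power of two and found by positive semidefiniteness tests.

The set $\mathcal W$ is bounded by (11) and the cap. It contains a ball of polynomial encoding length around $(0,sI)$ for a suitable small rational $s>0$. We can thus find feasible points of (6) within $\delta$ of optimal in polynomial time. This is all that the proof of (10) in Section VI-A uses.

For the eigendecompositions we use Jacobi's method with rational rotations, as in [12]. Let $M=Q(\beta)-C$. While the off-diagonal part has Frobenius norm greater than $\tau$, take its entry of largest magnitude, which exceeds $\tau/m$. Rotate in the corresponding plane with cosine $(1-t^2)/(1+t^2)$ and sine $2t/(1+t^2)$. The entry changes sign between $t=0$ and $t=1$, and is $O(\|M\|)$-Lipschitz in $t$. Bisection therefore finds a $t$ with $O(\log(2+m\|M\|/\tau))$ bits that at least halves its magnitude.

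Each such rotation multiplies the squared off-diagonal norm by at most $1-m^{-2}$, and bit lengths grow additively. After polynomially many rotations, we have a rational orthogonal matrix $U$ and a rational diagonal matrix $D$ with $\|M-UDU^T\|\le\tau$. We take $N_\beta=UDU^T$, as (17) allows.

The subspaces, projectors and scaled bases are then obtained by exact rational linear algebra. Lemma V.2 already allows for approximate evaluation of its potential. Since the tilts are rounded to a fixed grid, the bit lengths of the solutions of (6) are bounded independently of the iteration. Hence $z$ and $v$ have length polynomial in $L$ and $1/\delta$ throughout. The total cost is $\delta^{-O(K)}L^{O(1)}$. ∎

## VII. LOWER BOUNDS

We now show that the exponent in Theorem III.1 has the right order. A *$B$-formula* is a conjunction of $M$ clauses with three literals each, in which every variable occurs in at most $B$ clauses. We use two standard hypotheses, in the following forms, for deterministic algorithms.

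- **Exponential time hypothesis (ETH).** For some $B$ and $c_0>0$, satisfiability of $B$-formulas cannot be decided in time $O(2^{c_0M})$. This follows from the usual formulation by sparsification [21].
- **Gap-ETH** [22], [23]. For some $B$ and $c_0,\gamma>0$, no algorithm running in time $O(2^{c_0M})$ distinguishes satisfiable $B$-formulas from those in which every assignment violates at least $\gamma M$ clauses. The bound on occurrences is obtained from the formulation with linearly many clauses by the reduction in [24].

**Theorem VII.1:** Consider the computation of an $\varepsilon$-optimal estimate, not necessarily feasible, for rational instances with at most $K$ constraints.

1. Under ETH, there are $c>0$ and $K_0$ such that, for every fixed $K\ge K_0$, no algorithm solves this problem for all $\varepsilon$ in time $O((L/\varepsilon)^{cK})$.
2. Under Gap-ETH, there are $c,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, no algorithm solves it for all $K$ in time $\varepsilon^{-cK}L^{O(1)}$.

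Both parts follow from one reduction, which trades constraints for accuracy. Grouping Boolean variables and packing equations into digits are standard devices; see, for example, [25].

**Lemma VII.1:** Given a $B$-formula and an integer $1\le\nu\le M$, one can construct in time $(2^\nu M)^{O(1)}$ a rational instance with $K\le42M/\nu$ that has the following properties.

1. The last coordinate of every $\varepsilon$-optimal estimate is within $\sqrt\varepsilon$ of $R$.
2. If the formula is satisfiable, then $R=1$.
3. If every assignment violates at least $\gamma M$ clauses, then $R\le1-\Delta$, where $\Delta=\gamma\,2^{-12\nu}/(18000B)$.

*Proof:* *Construction.* A clause with literal values $l_1,l_2,l_3$ is satisfied if and only if
$$l_1+l_2+l_3-1-o_1-o_2=0$$
for some values of two new Boolean variables $o_1,o_2$. The left side is always an integer of magnitude at most $3$.

There are now at most $5M$ variables. After padding, divide them into $J\le6M/\nu$ blocks of $\nu$ variables. Label the assignments of a block by $a\in\{0,\dots,q-1\}$, where $q=2^\nu$. Divide the clauses into at most $2M/\nu$ groups of at most $\nu$ clauses.

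Within a group $G$, add the clause equations with weights $1,4,4^2,\dots$. The sum vanishes only if every term does, because a nonzero left side is not divisible by $4$. The combined equation has the form
$$\sum_{j\in I_G}\varphi_{G,j}(a_j)=0, \tag{26}$$
where $I_G$ is the set of at most $5\nu$ blocks involved and $a_j$ is the label of block $j$. The functions $\varphi_{G,j}$ are integer valued, with $|\varphi_{G,j}|\le3q^2$.

To block $j$ assign real variables $x_j=(\xi_{j,0},\dots,\xi_{j,q-1},s_j,t_j)$. Put
$$\mu_{j,l}=\sum_aa^l\xi_{j,a}^2\quad(l=0,1,2),\qquad p_{j,a}=(2+a^2)\xi_{j,a}^2,$$
and define the quadratic forms
$$E_{j,0}=s_j^2-\mu_{j,0},\qquad E_{j,1}=s_jt_j-\mu_{j,1},\qquad E_{j,2}=t_j^2-\mu_{j,2},$$
$$E_G=\sum_{j\in I_G}\sum_a\varphi_{G,j}(a)\,p_{j,a}.$$
Since $2+a^2\le q^2$, all these forms have spectral norm at most $\Lambda=3q^4$. Let $\mathcal S$ be the set defined by
$$\|x_j\|^2\pm\frac{E_{j,l}}\Lambda\le1,\qquad \sum_{j\in I_G}\|x_j\|^2\pm\frac{E_G}\Lambda\le|I_G|, \tag{27}$$
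for all $j,l,G$ and both signs. The left sides are positive semidefinite forms. Thus $\mathcal S=\{x:h_i(x)\le1\text{ for all }i\}$ for certain positive semidefinite forms $h_i$. On $\mathcal S$ we have $\|x_j\|\le1$, so
$$V=\frac1J\max_{x\in\mathcal S}\|x\|^2\le1.$$

The instance is
$$\mathcal Q=\{(x,u):\ Jh_i(x)\le u\text{ for all }i,\ \ u\le1,\ \ \|x\|^2+u^2\le3\}.$$
The last constraint is redundant and plays the role of (1), with $A=I$, $y=0$ and $\rho=3$. The point $(0,1/2)$ is strictly feasible. There are at most $6J+4M/\nu+2\le42M/\nu$ constraints.

*Property 1.* The section of $\mathcal Q$ at height $u\in[0,1]$ is the symmetric set $\sqrt{u/J}\,\mathcal S$. The sections at heights $0$ and $1$ give
$$r(\hat x,\hat u)^2\ge\max\{\hat u^2,\ V+(1-\hat u)^2\}.$$
Equality holds when $\hat x=0$, since $uV+(u-\hat u)^2$ is convex in $u$.

Let $u_*=(1+V)/2$. Both terms equal $u_*^2$ at $\hat u=u_*$. Their average with weights $1-u_*$ and $u_*$ is $u_*^2+(\hat u-u_*)^2$. Hence
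$$R=\frac{1+V}2\le1,\qquad r(\hat x,\hat u)^2\ge R^2+(\hat u-R)^2, \tag{28}$$
which proves property 1.

*Property 2.* Given labels satisfying (26), take $\xi_{j,a_j}=s_j=(2+a_j^2)^{-1/2}$ and $t_j=a_js_j$, with all other entries zero. All the forms $E$ vanish and $\|x_j\|=1$. Thus $V=1$ and $R=1$.

*Property 3.* Let $x\in\mathcal S$ and $\kappa=1/(500q^7)$. Call block $j$ *good* if $1-\|x_j\|^2\le\kappa/\Lambda$. For a good block, (27) gives $|E_{j,l}|\le\kappa$. Dropping the index $j$, we obtain
$$\sum_{a<a'}(a-a')^2\xi_a^2\xi_{a'}^2=\mu_0\mu_2-\mu_1^2=(s^2-E_0)(t^2-E_2)-(st-E_1)^2\le3\kappa .$$
Hence $\sum_{a\ne a'}p_ap_{a'}\le6q^4\kappa$. The total mass $\bar p=\sum_ap_a$ equals $\|x_j\|^2-E_0-E_2$, so $|\bar p-1|\le3\kappa\le1/2$.

Give the block a label $a_j$ that maximizes $p_a$. Since $\sum_{a\ne a'}p_ap_{a'}\ge\bar p(\bar p-p_{a_j})$, the mass outside $a_j$ is at most $12q^4\kappa$. The vector $(p_a)$ is therefore within $27q^4\kappa$, in the $\ell_1$ norm, of the indicator vector of $a_j$. Label the blocks that are not good arbitrarily.

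If all blocks in $I_G$ are good, then (27) gives $|E_G|\le5\nu\kappa$. Consequently
$$\Big|\sum_{j\in I_G}\varphi_{G,j}(a_j)\Big|\le5\nu\kappa+5\nu\cdot3q^2\cdot27q^4\kappa\le410q^7\kappa<1 .$$
The sum is an integer, so (26) holds and every clause in $G$ is satisfied.

A block is involved in at most $B\nu$ groups, which contain at most $B\nu^2$ clauses. At least $\gamma M/(B\nu^2)$ blocks must therefore fail to be good. As this holds for every $x\in\mathcal S$,
$$1-V\ge\frac{\kappa}{\Lambda J}\cdot\frac{\gamma M}{B\nu^2}\ge\frac{\gamma}{9000Bq^{12}} .$$
Property 3 now follows from (28). ∎

*Proof of Theorem VII.1:* If $\varepsilon\le\Delta^2/9$, comparing the last coordinate of an $\varepsilon$-optimal estimate with $1-\Delta/2$ distinguishes the cases in properties 2 and 3.

For part 1, take $K\ge42$, $\nu=\lceil42M/K\rceil$, $\gamma=1/M$ and $\varepsilon=\Delta^2/9$. Both $L/\varepsilon$ and the construction time are at most $(2^\nu M)^{c_1}$, where $c_1$ depends only on $B$. For fixed $K$, the supposed algorithm would decide satisfiability in time
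$$\big(2^{42c_1M/K}+2^{42cc_1M}\big)M^{O(1)} .$$
This contradicts ETH when $c$ is small enough and $K\ge K_0$ for a large enough $K_0$.

For part 2, take $\gamma$ from Gap-ETH and let $\nu$ be the largest integer for which $\Delta^2/9\ge\varepsilon$. For sufficiently small $\varepsilon$, we have $\nu\ge\frac1{25}\log_2(1/\varepsilon)$. Since $\varepsilon$ is fixed, the construction applies to all large $M$ and takes polynomial time. Moreover, $\varepsilon^{-cK}\le2^{1050cM}$. This contradicts Gap-ETH when $1050c<c_0$. ∎

## VIII. EXAMPLE

A scalar problem shows the effect of the cap. Fix $a\ge2$, let $A=1$, $y=a/2$ and $\rho=a^2/4$, and impose the prior constraint $x\le1$. Then $\mathcal Q=[0,1]$, $x_{\rm C}=1/2$ and $R^2=1/4$.

The RCC maximizes $\Sigma$ subject to $0\le\Sigma\le x(a-x)$ and $x\le1$. Thus $\hat x_{\rm RCC}=1$, and its worst-case squared error is $4R^2$. The upper bound reported by the relaxation is $a-1$, which can exceed $R^2$ by an arbitrarily large factor.

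Now impose a cap $\eta\le1/2$. Problem (6) becomes the maximization of $2bx+\min\{\eta,x(a-x)\}$ over $[0,1]$. The tilt $b=1/2$ gives $x=1$. The tilt $b=-1/2$ gives the smaller root of $x(a-x)=\eta$, which is at most $\eta$. The average of these two capped centers is within $\eta/2$ of $x_{\rm C}$, uniformly in $a$.

## IX. CONCLUSION

Capping the covariance in the RCC and averaging over suitable tilts yields a feasible estimate that is minimax up to a factor $1+\varepsilon$, together with a bound on its error that is accurate to the same factor. For compact feasible sets with a strictly feasible point, $(2/\varepsilon)^{O(k)}$ SDPs suffice in every dimension. Under ETH and Gap-ETH, the exponent is optimal up to a constant factor in the senses of Theorem VII.1. The constants in our construction are large, and we make no claim of practical efficiency. Determining the best constant in the exponent remains open.

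## REFERENCES

[1] Y. C. Eldar, A. Beck, and M. Teboulle, "A minimax Chebyshev estimator for bounded error estimation," *IEEE Trans. Signal Process.*, vol. 56, no. 4, 2008.

[2] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, no. 6, pp. 997–1009, 1991.

[3] A. Beck and Y. C. Eldar, "Regularization in regression with bounded noise: A Chebyshev center approach," *SIAM J. Matrix Anal. Appl.*, vol. 29, no. 2, pp. 606–625, 2007.

[4] S. Foucart and C. Liao, "S-procedure relaxation: A case of exactness involving Chebyshev centers," arXiv:2310.09677, 2023.

[5] Y. Xia, M. Yang, and S. Wang, "Chebyshev center of the intersection of balls: Complexity, relaxation and approximation," *Math. Program.*, vol. 187, 2021; arXiv:1901.07645.

[6] Y. Tang, J.-B. Lasserre, and H. Yang, "Uncertainty quantification of set-membership estimation in control and perception: Revisiting the minimum enclosing ellipsoid," arXiv:2311.15962, 2023.

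[7] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.*, vol. 10, pp. 1–13, 1993.

[8] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, pp. 20–52, 2005.

[9] D. Bienstock, "A note on polynomial solvability of the CDT problem," *SIAM J. Optim.*, vol. 26, no. 1, 2016; arXiv:1406.6429.

[10] X. Cen, Y. Xia, R. Gao, and T. Yang, "On Chebyshev center of the intersection of two ellipsoids," in *Proc. World Congress on Global Optimization*, 2019.

[11] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, vol. 57, pp. 279–311, 1992.

[12] A. Del Pia, "Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming," arXiv:2607.29386, 2026.

[13] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Belmont, MA: Athena Scientific, 1999.

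[14] M. Fu, Z.-Q. Luo, and Y. Ye, "Approximation algorithms for quadratic programming," *J. Comb. Optim.*, vol. 2, pp. 29–50, 1998.

[15] T. Zhang and Y. Xia, "Comment on 'Approximation algorithms for quadratic programming'," arXiv:2110.10449, 2021.

[16] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, no. 5, 2015.

[17] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, 1988.

[18] M. Bădoiu and K. L. Clarkson, "Smaller core-sets for balls," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2003.

[19] E. A. Yıldırım, "Two algorithms for the minimum enclosing ball problem," *SIAM J. Optim.*, vol. 19, no. 3, 2008.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

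[21] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[22] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC Report TR16-128, 2016.

[23] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," in *Proc. ICALP*, 2017.

[24] C. H. Papadimitriou and M. Yannakakis, "Optimization, approximation, and complexity classes," *J. Comput. Syst. Sci.*, vol. 43, no. 3, 1991.

[25] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2010.
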